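\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\Gp}{\mathcal G^{\mathrm p}}
\newcommand{\Gs}{\mathcal G^{\mathrm s}}
\newcommand{\V}{\mathcal V}
\newcommand{\T}{\mathcal T}
\newcommand{\pv}{\mathsf p}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\spr}{\operatorname{sp}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Validity and Breakdown of Residual Randomization Tests\\ with Exponentially Many Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Freedman--Lane max-$T$ procedure is a standard way to test many regression coefficients in the presence of nuisance covariates. It randomizes residuals instead of errors, so it lacks the guarantee of an exact randomization test. We determine how many hypotheses it can handle. Consider $n$ observations, $N$ arbitrarily dependent hypotheses, and a regular design with $p$ nuisance covariates. If $p/n\to0$ and $p\log N/n\to0$, the familywise error rate is at most $\alpha+o(1)$ for exchangeable or symmetric errors that are not dominated by a few observations. Under the invariance alone it is at most $2\alpha+o(1)$. Both bounds are non-asymptotic and apply to the unmodified procedure. The threshold and the factor two are sharp: in balanced designs with growing $p$, the worst-case error rate tends to $2\alpha$ if $p\log N/n\to0$, and to one if $p\log N/n\to\infty$. For fixed $p$ our range is $\log N=o(n)$, whereas the closest earlier result requires $\log N=o(n^{1/3})$. The proof combines a one-sided comparison with the exact test and an anti-concentration inequality for maxima of permutation statistics.
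\end{abstract}

\section{Introduction}

Suppose that the rows of an $n\times N$ matrix $\eps$ are exchangeable, or that their signs can be flipped without changing its law. Both cases can be written as
\begin{equation}\label{eq:inv}
g\eps\overset{d}{=}\eps\quad\text{for all }g\in\G,
\end{equation}
where $\G$ is the group $\Gp$ of permutation matrices or the group $\Gs$ of diagonal sign matrices. The max-$T$ method of \citet{WY} computes one statistic per column and refers each to the randomization distribution of their maximum. It controls the familywise error rate (FWER) for every $N$ and every dependence between the columns.

With nuisance covariates, \eqref{eq:inv} is a property of unobserved regression errors. The usual remedy is to randomize the residuals, following \citet{FL}. Combined with max-$T$, this is a standard method in neuroimaging \citep{Winkler}, where $N$ often exceeds $n$ by several orders of magnitude.

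\citet{Toulis} showed that, for one hypothesis, such an approximate randomization test can be justified by the invariance itself, without a limit law for the statistic. His condition (C1) asks that the error caused by using residuals be small relative to the spacings of the exact randomization distribution. For permutations it reduces to $p/n\to0$, under a non-degeneracy assumption on the spacings. Freedom from limit laws matters most when $N$ is so large that central limit theorems fail. This raises the question that we answer here: \emph{for how many simultaneous hypotheses does residual randomization remain valid?}

\subsection{Overview of main results}

Let $h$ be the largest leverage of the nuisance design. It is of order $p/n$ in regular designs. The answer is governed by
\[
\lambda=h\log(3N/h),
\]
which tends to zero exactly when $h\log(3N)$ does. For tested regressors with bounded standardized entries, Theorem~\ref{thm:main} gives
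\begin{align*}
\FWER&\le\alpha+O\big(\lambda^{1/2}\log(1/\lambda)\big)&&\text{if no error column is dominated by a few entries,}\\
\FWER&\le2\alpha+O\big(\lambda^{1/5}\big)&&\text{for every invariant error law.}
\end{align*}
The first bound covers i.i.d.\ rows with sub-Gaussian entries and any dependence between columns. The second needs no moments, independence, continuity or non-degeneracy.

Theorem~\ref{thm:sharp} supplies the converses. For balanced designs with $p\to\infty$, $p/n\to0$ and $N\to\infty$, and for $\alpha<1/2$, the two theorems give
\begin{equation}\label{eq:dichotomy}
\sup_{\text{invariant laws}}\FWER\ \longrightarrow\
\begin{cases}2\alpha&\text{if }p\log N/n\to0,\\ 1&\text{if }p\log N/n\to\infty.\end{cases}
\end{equation}
The breakdown occurs with i.i.d.\ symmetric rows. When $p\gg n^{2/3}$, we show that it also occurs within the class of errors covered by the first bound.

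\subsection{Related work}

For one hypothesis, residual permutation tests have been analyzed through central limit theorems by \citet{FL}, \citet{AR} and \citet{DR}. \citet{Davenport} and \citet{DeSantis} prove asymptotic multiple testing guarantees for the residual bootstrap and for sign-flipped scores, with a fixed set of hypotheses. For a growing number of means, and without assuming invariance, \citet{FHY} obtain the range $\log N=o(n^{1/3})$ for normal or Student calibration, and essentially $\log N=o(n^{1/2})$ for the bootstrap.

The closest results concern sign flips of centered data, for the mean of a symmetric random vector. \citet{ABR} obtain finite-sample guarantees in any dimension after adding remainder terms to the resampled quantile. For the unmodified quantile, \citet[Theorem~2.3 of the first arXiv version]{CCKK} bound the size error by $O\{(\log^3(Nn)/n)^{1/2}\}$ under sub-Gaussian tails. They compare with the exact test and then apply the anti-concentration inequality of \citet{OST}. We follow the same broad plan. \citet{Zinovev} also studies sign-flipped residuals for a mean, and proves convergence of the rejection probability for the maximum norm in that same range. We treat studentized regression statistics, with a growing number of covariates, under both groups. Our upper bound on the error rate replaces $\log^3N$ by $\log N$, and we show that the resulting threshold is sharp.

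Another line of work changes the test in order to gain finite-sample validity \citep{LB,WWW,Guan}. Guan's guarantee also has a factor two, for a different procedure and by a different argument. We leave the Freedman--Lane procedure as it is.

\section{Main Results}

\subsection{The procedure}

For $v=1,\dots,N$, consider the fixed-design regressions
\[
y_v=x_v\beta_v+Z\gamma_v+\eps_v\in\R^n,\qquad H_v:\beta_v=0.
\]
Here $Z$ is $n\times p$ of rank $p\ge1$, and $x_v\notin\col(Z)$. In many applications all $x_v$ coincide. Let $S_0=\{v:\beta_v=0\}$, and put
\[
H=Z(Z'Z)^{-1}Z',\qquad M=I-H,\qquad u_v=\frac{Mx_v}{\|Mx_v\|},\qquad h=\max_iH_{ii}\ge\frac pn .
\]
We use the statistic
\[
t_v(e)=\sqrt n\,|u_v'e|/\|Me\|,\qquad\text{with }0/0=0.
\]
The usual absolute $t$-statistic is an increasing function of $t_v(y_v)$, the same function for all $v$, so it gives the same procedure. With $G$ uniform on $\G$, the Freedman--Lane max-$T$ procedure rejects $H_v$ when
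\begin{equation}\label{eq:FL}
P_G\Big\{\max_{w\le N}t_w(GMy_w)\ge t_v(y_v)\Big\}\le\alpha .
\end{equation}
Adding the fitted values $Hy_w$ back to $GMy_w$, as is customary, does not change $t_w$. The FWER is the probability of rejecting some $H_v$ with $v\in S_0$.

\subsection{Sketch of main argument}

Let $L=\log(3N/h)$, so that $\lambda=hL$. A union bound shows that using residuals changes the randomized maximum by $O(\sqrt h\,L)$. A maximum of $N$ standardized statistics can put mass of order $\eta\sqrt L$ in a window of length $\eta$. A two-sided comparison therefore leads to the condition $hL^3\to0$.

Validity, however, only requires that the randomized maximum not be too \emph{small}. For this we may evaluate it at one index, and we choose the index that attains the maximum in the exact test. To see that this choice is harmless, write $\eps=\sigma e$ with $e$ fixed and $\sigma$ uniform on $\G$. Then $\tau=G\sigma$ is independent of $\sigma$, and
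\begin{equation}\label{eq:decouple}
G\eps_v=\tau e_v,\qquad GM\eps_v=\tau(e_v-\sigma'H\sigma e_v).
\end{equation}
The maximizing index depends only on $\tau$, while the vector subtracted from $e_v$ depends only on $\sigma$. We deduce that the loss at this index is of order $\sqrt h$, with no factor $L$. Multiplying by $\sqrt L$ gives the condition $hL\to0$.

For arbitrary errors the exact randomization distribution may have large atoms, so a small loss can still matter. In that case we show that the loss is nonpositive at least about half of the time. This gives the factor two.

\subsection{Assumptions and main result}

We make one assumption on the errors and one on the design.
\begin{itemize}
\item[(A1)] The matrix $(\eps_v)_{v\in S_0}$ satisfies \eqref{eq:inv}, with $\G=\Gp$ or $\G=\Gs$.
\item[(A2)] For some $K\ge1$, $nu_{vi}^2\le K$ for all $v$ and $i$. If $\G=\Gp$, then $\col(Z)$ contains the constant vector. If $\G=\Gs$, then also $nu_{vi}^2\ge1/K$ for all $v$ and $i$.
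\end{itemize}
Both $h$ and $K$ can be computed from the design.

Let $\V$ be the space of vectors with mean zero if $\G=\Gp$, and let $\V=\R^n$ if $\G=\Gs$. Write $e^\circ$ for the projection of $e$ onto $\V$. The \emph{spread} of $e$ is
\[
\spr(e)=\frac{\|e^\circ\|_1}{\sqrt n\,\|e^\circ\|}\in[0,1],\qquad\text{with }0/0=0.
\]
For permutations, this is the mean absolute deviation divided by the standard deviation.

\begin{theorem}\label{thm:main}
Suppose that (A1) and (A2) hold and that $\lambda\le1/2$. There is a constant $C$, depending only on $K$, such that the following hold for all $\alpha\in(0,1)$ and $\ell\in(0,1]$.
\begin{enumerate}
\item[(a)] $\displaystyle \FWER\le\alpha+C\ell^{-2}\lambda^{1/2}\log(1/\lambda)+P\Big\{\min_{v\in S_0}\spr(\eps_v)<\ell\Big\}$.
\item[(b)] $\FWER\le2\alpha+C\lambda^{1/5}$.
\item[(c)] If all $N$ hypotheses are true, then
\[
\FWER\ge\alpha-C\ell^{-2}(hL^3)^{1/2}-P\Big\{\min_{v}\spr(\eps_v)<\ell\Big\}.
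\]
\end{enumerate}
\end{theorem}

Parts (a) and (b) give strong control, since they hold for any configuration of true and false hypotheses. Part (c) shows that the level is attained in the smaller range $hL^3\to0$.

\begin{remark}
(a) The upper bounds also hold for the step-down version of \eqref{eq:FL}. At its first false rejection, the reference maximum runs over a set that contains $S_0$, and the proof uses only the maximum over $S_0$.

(b) They hold as well for the Monte Carlo $p$-value $(1+\#\text{exceedances})/(m+1)$, for any number $m$ of independent draws. Let $j=\lfloor\alpha(m+1)\rfloor$; if $j=0$, nothing is rejected. Otherwise the Monte Carlo test over $S_0$ rejects with the same probability as the full test at an independent level $U\sim\mathrm{Beta}(j,m+1-j)$. The bounds are affine in the level, and $EU\le\alpha$.

(c) The proof gives a constant $C$ that is polynomial in $K$. Regressors with $K=O(\log n)$ therefore cost only logarithmic factors.
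\end{remark}

\begin{example}[Sub-Gaussian errors]
Let the rows of $\eps$ be i.i.d., and symmetric if $\G=\Gs$. Suppose that each standardized entry has sub-Gaussian norm at most $B$. Its fourth moment is bounded, so by H\"older's inequality its first absolute moment is bounded below. Apply Bernstein's inequality to the column averages of the standardized entries, their absolute values and their squares. This gives $P\{\min_v\spr(\eps_v)<\ell\}\le6Ne^{-cn}$, where $\ell,c>0$ depend only on $B$. Since $\log N\le n\lambda$ and $\lambda\ge1/n$,
\[
\FWER\le\alpha+C_{K,B}\,\lambda^{1/2}\log(1/\lambda).
\]
The columns may be arbitrarily dependent and discrete. For permutations they may also be skewed. If $h=O(1/n)$, the procedure is asymptotically valid whenever $\log N=o(n)$.
\end{example}

\begin{example}[Multi-site study]\label{ex:sites}
Let $Z$ consist of $p$ site indicators, and let $x_v=x$ indicate the cases. If the proportion of cases at each site is bounded away from zero and one, then (A2) holds with bounded $K$. Here $1/h$ is the size of the smallest site. Thus $\lambda\to0$ means that every site has many more than $\log(3N)$ subjects.
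\end{example}

\section{Anti-concentration of randomized maxima}

\citet{Toulis} assumes that the exact randomization distribution does not concentrate in short intervals. For part (a) we must prove this, for values of $N$ at which no Gaussian approximation is available. For $w,e\in\V$, define
\[
\nu(w,e)=\frac{\|w\|_1\|e\|_1}{2n^{3/2}}\ \ \text{if }\G=\Gp,\qquad
\nu(w,e)=\frac2{\sqrt n}\sum_i|w_ie_i|\ \ \text{if }\G=\Gs .
\]
This is of order one when the entries of $w$ and of $\sqrt n\,e$ are of order one.

\begin{theorem}\label{thm:anti}
Let $\mathcal W\subset\V\times\V$ be compact, and let $X(\tau)=\max_{(w,e)\in\mathcal W}w'\tau e$, with $\tau$ uniform on $\G$. For each $\tau$ choose a maximizing pair, and let $\nu(\tau)$ be the value of $\nu$ at that pair. Then, for all $c\in\R$, $\nu_0>0$ and $\eta\ge\nu_0/\sqrt n$,
\[
P\big\{|X(\tau)-c|\le\eta,\ \nu(\tau)\ge\nu_0\big\}\le16\,\nu_0^{-2}\,\eta\,E[X(\tau)_+].
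\]
\end{theorem}

The size of $\mathcal W$ enters only through the expected maximum. The Gaussian counterparts are due to \citet{Nazarov} and \citet{CCK}. For random signs, \citet{OST} give a related bound in terms of the number of linear forms. We know of no earlier version for permutations. The proof adapts to maxima the exchangeable-pair approach to concentration inequalities, which \citet{CF} use for a single permutation statistic.

\section{Sharpness}

Call a design \emph{balanced} if all $x_v$ equal one vector $x\in\{-1,1\}^n$ with $Z'x=0$, the space $\col(Z)$ contains the constant vector, and $H_{ii}=p/n$ for all $i$. Then (A2) holds for both groups with $K=1$. After recoding $x$, Example~\ref{ex:sites} is balanced when the sites have equal sizes and half of each site are cases.

\begin{theorem}\label{thm:sharp}
Take either group, $\alpha\in(0,1/2)$, and any sequence of balanced designs with $p\to\infty$, $p/n\to0$ and $N\to\infty$. Let all hypotheses be true.
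\begin{enumerate}
\item[(a)] If $p\log N/n\to\infty$, there are errors with i.i.d.\ symmetric rows for which $\FWER\to1$.
\item[(b)] If in addition $p/n^{2/3}\to\infty$, these errors can be chosen so that $\min_v\spr(\eps_v)\ge1/2$ with probability tending to one.
\item[(c)] Whatever the growth of $N$, $\liminf_n\sup\FWER\ge2\alpha$, where the supremum is over the laws satisfying (A1).
\end{enumerate}
\end{theorem}

Parts (a) and (c), with Theorem~\ref{thm:main}(b), prove \eqref{eq:dichotomy}. Part (b) shows that the threshold in Theorem~\ref{thm:main}(a) cannot be improved in general.

The mechanism in part (a) is as follows. About $k$ subjects, where $k\ll\log N$, are noisy in every outcome, with independent signs. In some outcome their signs match $x$, and the squared statistic is about $k(1+h)$. After randomization, the best match is formed from residuals that have been shrunk by the factor $1-h$. Studentization restores only half of this loss, so the squared maximum is about $k$. The gap $kh$ exceeds the fluctuations, which are of order $\sqrt{kh}$, once $kh$ is large.

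\section{Concluding remarks}

In regular designs, residual randomization tolerates $\exp\{o(n/p)\}$ hypotheses, and it can fail completely beyond that range. Unlike the single-hypothesis permutation result of \citet{Toulis}, our bounds require small leverage and bounded tested regressors. We have not optimized the constants, so the bounds identify the right scaling but are not numerical guarantees for small studies.

Three questions remain open. Our counterexamples use a few very noisy subjects, so the range of validity could be larger for uniformly sub-Gaussian errors. We do not know whether the level is attained when $hL\to0$ but $hL^3\not\to0$. Finally, we have not treated the cluster-based statistics that are also common in imaging.

\appendix
\section{Proof of Theorem~\ref{thm:main}}

\subsection{Notation and preliminaries}

Constants $C$ depend only on $K$ and may change from line to line. We use $L\ge1$, $1/n\le h\le\lambda$ and $Ne^{-L}\le h$ without comment. By enlarging $C$, we may assume that $\lambda$ is smaller than any given constant depending on $K$. Write $H=QQ'$, where $Q$ has orthonormal columns. The rows of $Q$ have norm at most $\sqrt h$. By (A2), $u_v\in\V$, and both $H$ and the elements of $\G$ map $\V$ into itself.

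\begin{lemma}\label{lem:tools}
Let $G$ be uniform on $\G$, and let $W$ be an $n\times d$ matrix whose rows have norm at most $\rho$. The following hold with a universal constant $C$.
\begin{enumerate}
\item[(i)] For $\theta\in\V$, $E\|\theta'GW\|^2\le2\rho^2\|\theta\|^2$.
\item[(ii)] If $f$ is convex and $\kappa$-Lipschitz in the Frobenius norm, then for $z>0$,
\[
P\{|f(GW)-Ef(GW)|>z\}\le C\exp\{-z^2/(C\kappa^2\rho^2)\}.
\]
\item[(iii)] For $w,\theta\in\V$, the variable $w'G\theta$ has mean zero. Its variance $s^2$ is $\|w\|^2\|\theta\|^2/(n-1)$ for $\Gp$ and $\sum_iw_i^2\theta_i^2$ for $\Gs$. If $s>0$, then
\[
\sup_z|P(w'G\theta\le sz)-\Phi(z)|\le C\|w\|_\infty\|\theta\|_\infty/s .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $E[G'\theta\theta'G]$ equals $\|\theta\|^2(I-\mathbf 1\mathbf 1'/n)/(n-1)$ for $\Gp$, and $\operatorname{diag}(\theta_i^2)$ for $\Gs$. This gives (i) and the variances in (iii). The bound in (iii) follows from the Berry--Esseen theorem for $\Gs$. For $\Gp$ it follows from the bound $C\sum_{i,j}|w_i\theta_j|^3/(ns^3)$ of \citet{Bolt}.

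For (ii), let $g_i$ denote row $i$ of $g$. For $A\subset\G$, define
\[
d(g,A)=\sup_{a\ge0,\ \|a\|\le1}\ \min_{\tilde g\in A}\sum_ia_i1\{g_i\ne\tilde g_i\}.
\]
\citet[Theorems 4.1.1 and 5.1]{Tal} shows that $P(A)\,E\exp\{d(G,A)^2/16\}\le1$ for both groups. If $J$ is a subgradient of $f$ at $gW$, with rows $J_i$, then $\|J\|_F\le\kappa$ and
\[
f(gW)-f(\tilde gW)\le2\rho\sum_i\|J_i\|\,1\{g_i\ne\tilde g_i\}.
\]
Hence $P\{f(GW)\le a\}\,P\{f(GW)\ge a+z\}\le\exp\{-z^2/(64\kappa^2\rho^2)\}$ for every $a$. This gives sub-Gaussian concentration about the median, and therefore about the mean.
\end{proof}

\subsection{Main proof}

\noindent\underline{Step 1. Reduction to a fixed error matrix.}
Restricting the maximum in \eqref{eq:FL} to $S_0$ can only lower the $p$-values. We may therefore discard the false hypotheses, keeping the value of $L$. As in the usual proof of exactness \citep[see][]{HG}, (A1) lets us replace $\eps$ by $\sigma\eps$, with $\sigma$ independent and uniform on $\G$, and then condition on $\eps=e$. The spread is $\G$-invariant. So for parts (a) and (c) it suffices to treat matrices $e$ with $\spr(e_v)\ge\ell$ for all $v$.

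Projecting a column onto $\V$ or rescaling it changes no statistic, and zero columns can be dropped. If all columns vanish, nothing is rejected. Hence we assume $e_v\in\V$ and $\|e_v\|=1$. Let $\tau$ be uniform on $\G$ and independent of $\sigma$. Define $\pi_v=\pi_v(\sigma)=\sigma'H\sigma e_v$ and
\begin{align*}
F(\tau)&=\max_vt_v(\tau e_v),&\pv^*(\sigma)&=P_\tau\{F(\tau)\ge F(\sigma)\},\\
\hat F(\sigma,\tau)&=\max_vt_v\big(\tau(e_v-\pi_v)\big),&\hat\pv(\sigma)&=P_\tau\{\hat F(\sigma,\tau)\ge F(\sigma)\}.
\end{align*}
By \eqref{eq:decouple}, the quantity to be bounded is $P(\hat\pv\le\alpha)$. The exact $p$-value satisfies $P(\pv^*\le a)\le a$ for all $a\ge0$.

Put $a_v=\sqrt n\,u_v'\tau e_v$ and $b_v=\|H\tau e_v\|=\|e_v'\tau'Q\|$, so that $t_v(\tau e_v)=|a_v|/(1-b_v^2)^{1/2}$. By Lemma~\ref{lem:tools}(i)--(ii) and a union bound, $E\max_v|a_v|\le C\sqrt L$, and the set
\[
\T_0=\{\tau:\ |a_v|\le C\sqrt L\text{ and }b_v\le C\sqrt\lambda\text{ for all }v\}
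\]
has probability at least $1-Ch$. On $\T_0$ we have $b_v\le1/2$ and $F\le C\sqrt L$.

\medskip
\noindent\underline{Step 2. The loss at one index.}
If $\col(Z)\cap\V=\{0\}$, then all $\pi_v$ vanish, so $\hat\pv=\pv^*$ and parts (a) and (b) hold. For those parts we may therefore fix a unit vector $\theta_0\in\col(Z)\cap\V$. Write $\pi_v=r_v\theta_v$ with $r_v=\|\pi_v\|$, and take $\theta_v=\sigma'\theta_0$ if $r_v=0$. The unit vector $\theta_v$ does not depend on $\tau$. It lies in $\V$ and in the range of $\sigma'H\sigma$, so
\begin{equation}\label{eq:theta}
\theta_v\theta_v'\preceq\sigma'H\sigma,\qquad\|\theta_v\|_\infty\le\sqrt h .
\end{equation}
For a sufficiently large constant $C_1$, define
\[
\xi_v=\sqrt n\,u_v'\tau\theta_v,\qquad\zeta_v=C_1\sqrt{\lambda L}\,\|H\tau\theta_v\| .
\]

\begin{lemma}\label{lem:loss}
For each $\tau\in\T_0$ there are an index $v$ and a sign $\varsigma$, both depending only on $\tau$, such that for all $\sigma$,
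\[
F(\tau)-\hat F(\sigma,\tau)\le2r_v\,(\varsigma\xi_v+\zeta_v)_+ .
\]
\end{lemma}

\begin{proof}
Let $v$ attain $F(\tau)$, and choose $\varsigma$ with $\varsigma a_v=|a_v|$. Drop the index $v$, and put $d=(1-b^2)^{1/2}\ge1/2$ and $\omega=\|H\tau\theta\|$. The numerator of $t(\tau(e-\pi))$ is $|a-r\xi|\ge Fd-r\varsigma\xi$. Since $\|e-\pi\|\le1$, its squared denominator is
\[
\|e-\pi\|^2-\|H\tau(e-\pi)\|^2\le1-b^2+2br\omega\le(d+br\omega/d)^2 .
\]
If the denominator vanishes, then so does the numerator. In all cases, therefore,
\[
F-\hat F\le F-\frac{Fd-r\varsigma\xi}{d+br\omega/d}=\frac{r(\varsigma\xi+Fb\omega/d)}{d+br\omega/d}.
\]
Finally, $Fb/d\le C_1\sqrt{\lambda L}$ on $\T_0$.
\end{proof}

\medskip
\noindent\underline{Step 3. Averaging over $\sigma$ before the union bound.}
The variables $\xi_v$ and $\zeta_v$ depend on $\tau$, and so does the index in Lemma~\ref{lem:loss}. The next lemma shows that their averages over $\sigma$ are controlled for all $v$ at once.

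\begin{lemma}\label{lem:avg}
Let $R\subset\G$ have probability at least $\delta\ge\lambda$, and let $E_R$ denote the average over $\sigma\in R$. Let $\psi:\R\to[0,\infty)$ be convex and $1$-Lipschitz, let $j\in\{1,2\}$, and put $\Psi_v(\tau)=\{E_R\psi(\xi_v)^j\}^{1/j}$. With probability at least $1-Ch$ over $\tau$, for all $v$,
\[
|\Psi_v(\tau)-E_\tau\Psi_v|\le C\sqrt{\lambda/\delta}\qquad\text{and}\qquad E_R\zeta_v^2\le C\lambda^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:theta} and Lemma~\ref{lem:tools}(i), every $w\in\R^n$ satisfies
\[
E_R(\theta_v'w)^2=E_R(\theta_v'w^\circ)^2\le\delta^{-1}E_\sigma\|Q'\sigma w^\circ\|^2\le(2h/\delta)\|w\|^2 .
\]
Thus the convex functions
\[
f_1(w)=\{E_R\psi(\theta_v'w)^j\}^{1/j},\qquad f_2(W)=\{E_R\|\theta_v'W\|^2\}^{1/2}
\]
are both $\sqrt{2h/\delta}$-Lipschitz.

We have $\Psi_v(\tau)=f_1(\tau'\sqrt n\,u_v)$. Lemma~\ref{lem:tools}(ii) with $\rho=\sqrt K$ bounds its deviation by $C\sqrt{hL/\delta}$, outside an event of probability $Ce^{-L}$.

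Next, $E_\tau f_2(\tau'Q)\le\sqrt{2h}$ by Lemma~\ref{lem:tools}(i). Part (ii) with $\rho=\sqrt h$ gives $f_2(\tau'Q)\le\sqrt{2h}+C\sqrt h\sqrt{\lambda/\delta}\le C\sqrt h$, again outside an event of probability $Ce^{-L}$. Then $E_R\zeta_v^2\le C\lambda Lh=C\lambda^2$. A union bound over $v$ completes the proof.
\end{proof}

\medskip
\noindent\underline{Step 4. Proof of part (b).}
Let $\eta=\lambda^{1/5}$ and $\delta=C_0\eta$, where $C_0\ge1$ is chosen below. No other constant in this step depends on $C_0$. Put
\[
R=\{\sigma:\ \hat\pv(\sigma)\le\alpha,\ \pv^*(\sigma)>2\alpha+\delta\}.
\]
Since $P(\hat\pv\le\alpha)\le2\alpha+\delta+P(R)$, it suffices to show that $P(R)<\delta$. Suppose instead that $P(R)\ge\delta$, and write $P_R$ for the uniform law on $R$.

The function $\varphi(z)=\{(-z-\eta)_+-(-z-2\eta)_+\}/\eta$ lies between $1\{z\le-2\eta\}$ and $1\{z\le-\eta\}$. For fixed $\sigma$, the variance of $\xi_v$ is at least $1/K$. So Lemma~\ref{lem:tools}(iii) and \eqref{eq:theta} give
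\[
E_\tau\varphi(\pm\xi_v)\ge\tfrac12-C\eta-C\sqrt h\ge\tfrac12-C\eta .
\]
Apply Lemma~\ref{lem:avg} with $j=1$ to the four functions $(\pm z-\eta)_+$ and $(\pm z-2\eta)_+$. We obtain a set $\T\subset\T_0$ of probability at least $1-Ch$ on which, for all $v$ and both signs,
\[
P_R(\pm\xi_v\le-\eta)\ge\tfrac12-C\eta-C\eta^{-1}\sqrt{\lambda/\delta}\ge\tfrac12-C\eta,
\qquad P_R(\zeta_v>\eta)\le C\lambda^2/\eta^2\le C\eta .
\]
By Lemma~\ref{lem:loss}, $P_R\{\hat F(\sigma,\tau)\ge F(\tau)\}\ge1/2-C\eta$ for every $\tau\in\T$.

Let $A=\{\tau:F(\tau)\ge\max_{\sigma\in R}F(\sigma)\}$. The definition of $R$ implies $P(A)>2\alpha+\delta$. Exchanging the averages over $\sigma$ and $\tau$ gives
\[
\alpha\ge E_R\hat\pv\ge\tfrac12P(A\cap\T)-C\eta\ge\alpha+\delta/2-C'\eta .
\]
This is a contradiction when $C_0>2C'$, which proves part (b).

\medskip
\noindent\underline{Step 5. Anti-concentration of the studentized maximum.}
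The statistic $F$ is not a maximum of linear forms. However, for each threshold there is such a maximum that crosses the threshold together with $F$.

\begin{lemma}\label{lem:anti}
If $\spr(e_v)\ge\ell$ for all $v$, then for all $c\in\R$ and $\eta\ge\sqrt h$,
\[
P\{c\le F(\tau)\le c+\eta\}\le C\ell^{-2}\eta\sqrt L .
\]
\end{lemma}

\begin{proof}
Since $\eta\sqrt L\ge\sqrt\lambda$, the bound is trivial unless $\lambda/\ell$ is small. It also absorbs $P(\tau\notin\T_0)$. We may thus restrict to $\tau\in\T_0$ and assume $0\le c\le C\sqrt L$. Define
\[
X_v=(a_v^2+c^2b_v^2)^{1/2}=\max_{z_0,z}\,(z_0\sqrt n\,u_v+cz)'\tau e_v ,
\]
where the maximum is over $z_0\in\R$ and $z\in\col(Z)\cap\V$ with $z_0^2+\|z\|^2\le1$. Then $X=\max_vX_v$ has the form required in Theorem~\ref{thm:anti}, and $EX\le E\max_v|a_v|+c\le C\sqrt L$. Moreover,
\[
X_v^2=(1-b_v^2)\,t_v(\tau e_v)^2+b_v^2c^2 ,
\]
so $c\le F\le c+\eta$ implies $c\le X\le c+\eta$.

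On this event, let $v$ attain $X$. If $c>0$, the inner maximum is attained at $z_0=a_v/X$ and $z=cH\tau e_v/X$. If $c=0$, take $z_0=\pm1$ and $z=0$. In both cases $\|z\|\le b_v\le1/2$ and $z_0^2=1-\|z\|^2$. Hence
\[
|z_0|\ge1/2,\qquad\|cz\|\le C\sqrt{L\lambda}=C\lambda/\sqrt h\le C\lambda\sqrt n .
\]
Let $w=z_0\sqrt n\,u_v+cz$, and recall that $\|e_v\|_1\ge\ell\sqrt n$. For $\Gp$, (A2) gives $\|\sqrt n\,u_v\|_1\ge n/\sqrt K$, so that
\[
\|w\|_1\ge n\{1/(2\sqrt K)-C\lambda\}.
\]
For $\Gs$, (A2) and the Cauchy--Schwarz inequality give
\[
\textstyle\sum_i|w_ie_{vi}|\ge\sqrt n\,\{\ell/(2\sqrt K)-C\lambda\}.
\]
In both cases $\nu(w,e_v)\ge\nu_0:=\ell/(8\sqrt K)$. Since $\eta\ge n^{-1/2}\ge\nu_0/\sqrt n$, Theorem~\ref{thm:anti} gives the claim.
\end{proof}

\medskip
\noindent\underline{Step 6. Proof of part (a).}
Let $\Lambda=C_2\sqrt{\log(1/\lambda)}\ge1$. If $C_2$ is large enough, Lemma~\ref{lem:tools} gives, for each $v$,
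\[
P_\sigma(r_v>\Lambda\sqrt h)\le\lambda,\qquad E_\tau(|\xi_v|-\Lambda)_+^2\le\lambda\quad\text{for every }\sigma .
\]
Apply Lemma~\ref{lem:avg} with $R=\G$, $\delta=1$, $j=2$ and $\psi(z)=(|z|-\Lambda)_+$. By Jensen's inequality, $E_\tau\Psi_v\le\sqrt\lambda$. So there is a set $\T\subset\T_0$ of probability at least $1-Ch$ on which, for all $v$,
\[
P_\sigma(|\xi_v|>\Lambda+1)\le\Psi_v(\tau)^2\le C\lambda,\qquad P_\sigma(\zeta_v>1)\le C\lambda^2 .
\]
Put $\eta=2\Lambda(\Lambda+2)\sqrt h$. For fixed $\tau\in\T$, Lemma~\ref{lem:loss} involves a single index, so $P_\sigma\{\hat F(\sigma,\tau)<F(\tau)-\eta\}\le C\lambda$. It follows that
\[
\varrho(\sigma)=P_\tau\{\hat F(\sigma,\tau)<F(\tau)-\eta\}\quad\text{satisfies}\quad E\varrho\le C\lambda .
\]
By Lemma~\ref{lem:anti},
\[
\hat\pv(\sigma)\ge P_\tau\{F(\tau)\ge F(\sigma)+\eta\}-\varrho(\sigma)\ge\pv^*(\sigma)-C\ell^{-2}\eta\sqrt L-\varrho(\sigma).
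\]
Since $\eta\sqrt L\le C\sqrt\lambda\log(1/\lambda)$, Markov's inequality yields
\[
P(\hat\pv\le\alpha)\le\alpha+C\ell^{-2}\eta\sqrt L+\sqrt\lambda+P(\varrho>\sqrt\lambda)\le\alpha+C\ell^{-2}\sqrt\lambda\log(1/\lambda).
\]

\medskip
\noindent\underline{Step 7. Proof of part (c).}
By Lemma~\ref{lem:tools} and a union bound, with probability at least $1-Ch$ over $(\sigma,\tau)$ we have $\tau\in\T_0$ and, for all $v$,
\[
\|\pi_v\|\le C\sqrt\lambda,\qquad|\sqrt n\,u_v'\tau\pi_v|\le C\sqrt L\,\|\pi_v\| .
\]
On this event all squared denominators in $F(\tau)$ and $\hat F(\sigma,\tau)$ lie in $[1-C\lambda,1]$. Hence $|\hat F(\sigma,\tau)-F(\tau)|\le\eta:=C\sqrt{\lambda L}$.

Let $\epsilon=C\ell^{-2}(hL^3)^{1/2}$ be the bound of Lemma~\ref{lem:anti} for this $\eta$. As in Step 6, $\hat\pv\le\pv^*+\epsilon+\tilde\varrho$, where $\tilde\varrho\ge0$ and $E\tilde\varrho\le Ch$. Every atom of $F$ has mass at most $\epsilon$, so $P(\pv^*\le a)\ge a-\epsilon$ for $a\le1$. Therefore
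\[
P(\hat\pv\le\alpha)\ge P(\pv^*\le\alpha-\epsilon-\sqrt h)-P(\tilde\varrho>\sqrt h)\ge\alpha-2\epsilon-C\sqrt h .
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:anti}}

Let $I$ and $J$ be independent uniform indices, independent of $\tau$. Obtain $\tilde\tau$ from $\tau$ by swapping rows $I$ and $J$ if $\G=\Gp$, and by negating row $I$ if $\G=\Gs$. Then $\tilde\tau$ is uniform on $\G$. Let $(w,e)$ be the pair chosen at $\tau$, and put $f=\tau e$ and $\Delta=w'\tilde\tau e-w'\tau e$. Since $X$ is a maximum,
\begin{equation}\label{eq:sub}
X(\tilde\tau)\ge X(\tau)+\Delta .
\end{equation}
We claim that
\begin{equation}\label{eq:pair}
E(\Delta\mid\tau)=-\frac2nX(\tau),\qquad E(|\Delta|\mid\tau)\ge\frac{\nu(\tau)}{\sqrt n}.
\end{equation}

For $\Gs$ we have $\Delta=-2w_If_I$, and both claims are immediate. For $\Gp$ we have $\Delta=-(w_I-w_J)(f_I-f_J)$, and the first claim holds because $w$ and $f$ have mean zero. For the second, we show that, with $\tau$ fixed,
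\begin{equation}\label{eq:gini}
E\big[|w_I-w_J|\,|f_I-f_J|\big]\ge\tfrac12E|w_I-w_J|\;E|f_I-f_J| .
\end{equation}
Since $|a-b|=\int|1\{a>z\}-1\{b>z\}|\,dz$, it suffices to prove \eqref{eq:gini} for vectors with entries in $\{0,1\}$. Let their means be $a$ and $b$, and let $q_{11},q_{10},q_{01},q_{00}$ be their joint frequencies. The left side is $2(q_{11}q_{00}+q_{10}q_{01})$, and the right side is $2ab(1-a)(1-b)$. If the covariance is nonnegative, then $q_{11}\ge ab$ and $q_{00}\ge(1-a)(1-b)$. Otherwise, $q_{10}\ge a(1-b)$ and $q_{01}\ge(1-a)b$. This proves \eqref{eq:gini}. For the original centered vectors, Jensen's inequality gives $E|w_I-w_J|\ge\|w\|_1/n$ and $E|f_I-f_J|\ge\|e\|_1/n$. So \eqref{eq:pair} holds.

Let $\psi$ be a nondecreasing convex function with $\psi'(z)=\min\{(z-c+2\eta)_+,4\eta\}$. Write $X=X(\tau)$ and
\[
B=\psi(X+\Delta)-\psi(X)-\psi'(X)\Delta\ge0 .
\]
By \eqref{eq:sub}, $E\psi(X+\Delta)\le E\psi(X(\tilde\tau))=E\psi(X)$. Together with \eqref{eq:pair}, this gives
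\[
EB\le\frac2nE[\psi'(X)X]\le\frac{8\eta}nEX_+ .
\]
If $|X-c|\le\eta$, then $\psi''=1$ on $(X-\eta,X+\eta)$. In that case $B\ge\Gamma(|\Delta|)$, where $\Gamma(z)=\int_0^z\min(y,\eta)\,dy$ is convex and increasing. If also $\nu(\tau)\ge\nu_0$, then Jensen's inequality and \eqref{eq:pair} give
\[
E(B\mid\tau)\ge\Gamma(\nu_0/\sqrt n)=\nu_0^2/(2n).
\]
Comparing the last two displays proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:sharp}}

\subsection{Notation and preliminaries}

Here $h=p/n$, and all $t_v$ equal one function $t$. Repeating columns changes neither maximum, so we may use fewer than $N$ columns. Let
\[
T=\max_vt(\eps_v),\qquad\hat T=\max_vt(GM\eps_v),\qquad\hat\pv=P_G(\hat T\ge T).
\]
By Markov's inequality, $\FWER=P(\hat\pv\le\alpha)\ge1-P(\hat T\ge T)/\alpha$.

Put $f=G'x\in\{-1,1\}^n$, $\bar f=Hf$, $H_G=G'HG$ and $B=H+MH_GM$. Then
\begin{equation}\label{eq:forms}
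t(e)=\frac{|x'e|}{\{e'(I-H)e\}^{1/2}},\qquad t(GMe)=\frac{|(f-\bar f)'e|}{\{e'(I-B)e\}^{1/2}} .
\end{equation}
The columns of $H$ and $H_G$ have norm $\sqrt h$, so those of $H_GM$ have norm at most $2\sqrt h$. Also, $H_Gf=0$. Hence
\begin{equation}\label{eq:B}
0\preceq B\preceq I,\qquad\tr B\le2p,\qquad B_{ii}\le5h,\qquad f'Bf\le2\|\bar f\|^2 .
\end{equation}
The mean of $\|\bar f\|^2$ is $p$ for $\Gs$ and $n(p-1)/(n-1)$ for $\Gp$. By Lemma~\ref{lem:tools}(ii), $\|\bar f\|$ has bounded variance, so $\|\bar f\|^2/p\to1$ in probability. The same lemma gives $E\bar f_i^4\le Ch^2$.

\subsection{Main proof}

\noindent\underline{Part (a).}
Fix $\mu>0$, and put $q=\mu/p$ and $k=qn=\mu/h$. Then $k\to\infty$ and $\log N/k\to\infty$. We construct errors for which $\limsup_nP(\hat T\ge T)$ tends to zero as $\mu\to\infty$. Letting $\mu$ grow slowly enough with $n$ then gives $\FWER\to1$.

Let $D$ be diagonal with i.i.d.\ Bernoulli$(q)$ entries, and put $\hat k=\tr D=k(1+o_P(1))$. The error columns are $Ds_a$ for $a\le\lceil e^{2k}\rceil$, where the $s_a$ are independent uniform sign vectors. The rows are i.i.d.\ and symmetric. Since $e^{2k}2^{-\hat k}\to\infty$ in probability, some column equals $Dx$ with probability tending to one.

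Condition on $G$, and let $(A,w)$ be either $(H,x)$ or $(B,f)$. The quadratic form $w'(D-qI)A(D-qI)w$ has mean $q(1-q)\tr A$. By \eqref{eq:B}, its variance is at most
\[
q\sum_iA_{ii}^2+2q^2\|A\|_F^2\le10\mu h+4\mu^2/p\to0 .
\]
With $A=B$, the same expression bounds $E\|DBD\|_F^2$. Moreover, $Hx=0$ and $q^2f'Bf=o_P(1)$. Therefore
\begin{equation}\label{eq:quad}
x'DHDx=\mu+o_P(1),\qquad f'DBDf\le2\mu+o_P(1),\qquad\|DBD\|_F=o_P(1).
\end{equation}
The probability that $|\bar f_i|>1/2$ for some $i$ with $D_{ii}=1$ is at most $Cqnh^2=C\mu h\to0$. Given $G$, the variable $f'D\bar f$ has mean $q\|\bar f\|^2=\mu+o_P(1)$, and its variance is at most its mean. So $f'D\bar f\ge0.9\mu$ with probability at least $1-100/\mu-o(1)$.

For a sign vector $s$, let $\mathcal J=\{i:D_{ii}=1,\ s_i\ne f_i\}$ and $j=|\mathcal J|$, so that $\|Ds-Df\|^2=4j$. With probability at least $1-100/\mu-o(1)$, all $s$ satisfy
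\begin{align}
(f-\bar f)'Ds&=\hat k-f'D\bar f-2\sum_{i\in\mathcal J}(1-f_i\bar f_i)\le\hat k-0.9\mu-j,\label{eq:num}\\
s'DBDs&\le1.05\,f'DBDf+84j\,\|DBD\|_F\le2.2\mu+j/2 .\label{eq:den}
\end{align}
To handle the absolute value in \eqref{eq:forms}, replace $s$ by $-s$ if necessary. We use the elementary inequality
\begin{equation}\label{eq:mono}
\frac{(a-j)_+}{(b-j/2)^{1/2}}\le\frac a{b^{1/2}}\qquad\text{for }0<a\le2b\text{ and }0\le j<2b .
\end{equation}
It follows from $(1-j/a)_+^2\le(1-j/a)_+\le1-j/(2b)$. Combining \eqref{eq:forms} and \eqref{eq:quad}--\eqref{eq:mono} gives
\[
\hat T^2\le\frac{(\hat k-0.9\mu)^2}{\hat k-2.2\mu}=\hat k+0.4\mu+o_P(1),\qquad
T^2\ge\frac{\hat k^2}{\hat k-x'DHDx}=\hat k+\mu+o_P(1).
\]
Hence $\limsup_nP(\hat T\ge T)\le100/\mu$, as required.

\medskip
\noindent\underline{Part (b).}
Now $k^3/n=\mu^3n^2/p^3\to0$. Take all columns $Ds_a+\sqrt q\,g_b$, where the $g_b$, $b\le N_2=\lceil e^{k/2}\rceil$, are independent standard normal vectors in $\R^n$. The rows are again i.i.d.\ and symmetric.

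There are $e^{O(k)}$ columns. Condition on $G$, $D$ and the $s_a$, and let $A\in\{I,I-H,I-B\}$. The Gaussian tail bound and Bernstein's inequality for weighted chi-squared variables give, uniformly in $a$ and $b$,
\[
\sqrt q\,|s_a'DAg_b|+q\,|g_b'Ag_b-\tr A|=O_P\big(\sqrt q\,k+q\sqrt{nk}\big)=O_P\big(\sqrt{k^3/n}\big)=o_P(1).
\]
Thus, up to $o_P(1)$, the Gaussian part adds $k-\mu$ to the first squared denominator in \eqref{eq:forms}, and at least $k-2\mu$ to the second.

Uniformly over the columns, the squared norm is $2k(1+o_P(1))$. By Gaussian concentration, the $\ell_1$ norm is $(2kn/\pi)^{1/2}(1+o_P(1))$ and the mean entry is $O_P(q)=o_P(\sqrt q)$. So all spreads converge uniformly in probability to $\pi^{-1/2}>1/2$.

In the numerators, $\sqrt q\,x'g_b$ has variance $k$. Given $G$, the variable $\sqrt q\,(f-\bar f)'g_b$ has variance $q(n-\|\bar f\|^2)=k-\mu+o_P(1)$. Let $\kappa=\sqrt k\,\Phi^{-1}(1-1/N_2)=k(1+o(1))$. The Gumbel limit for normal maxima gives
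\[
\max_b\sqrt q\,x'g_b=\kappa+Y_1,\qquad\max_b\sqrt q\,|(f-\bar f)'g_b|=\kappa-\mu/2+Y_2,
\]
where $Y_1$ and $Y_2$ each converge in law to a limit that does not depend on $\mu$. By \eqref{eq:quad}--\eqref{eq:mono}, with probability at least $1-100/\mu-o(1)$,
\[
T\ge\frac{\hat k+\kappa+Y_1}{\{\hat k+k-2\mu+o_P(1)\}^{1/2}},\qquad
\hat T\le\frac{\hat k+\kappa-1.4\mu+Y_2}{\{\hat k+k-4.2\mu+o_P(1)\}^{1/2}} .
\]
On this event, $2k\log(T/\hat T)\ge0.3\mu+Y_1-Y_2+o_P(1)$. Hence $\limsup_nP(\hat T\ge T)\to0$ as $\mu\to\infty$, and we conclude as in part (a).

\medskip
\noindent\underline{Part (c).}
Fix a dyadic rational $a\in(0,2\alpha)$. Choose a fixed integer $k$ and a set $A=-A\subset\{-1,1\}^k$ with $|A|=a2^k$. Constants below may depend on $k$. Draw distinct indices $i_1,\dots,i_k$ uniformly at random, and independent uniform signs $\vartheta_1,\dots,\vartheta_k$. For each $s\in A$, take the column with entry $\vartheta_js_j$ at position $i_j$, for $j\le k$, and zeros elsewhere. This matrix is invariant under both groups.

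With probability $a$ we have $(\vartheta_jx_{i_j})_{j\le k}\in A$, and then $T\ge\sqrt k$. Since $a/2<\alpha$, it suffices to show that
\begin{equation}\label{eq:half}
P_G(\hat T\ge\sqrt k)\le a/2+o_P(1).
\end{equation}

We have $EH_{i_1i_2}^2\le p/\{n(n-1)\}=o(h^2)$. We may therefore condition on indices and signs for which $H_{i_ji_l}=o(h)$ whenever $j\ne l$. By \eqref{eq:B}, all squared denominators in \eqref{eq:forms} are $k-O(h)$. Also, $\bar f_{i_j}=o_P(1)$.

Let $f^*$ agree with $f$ at $i_1,\dots,i_k$ and vanish elsewhere. Any column other than $\pm f^*$ has randomized numerator at most $k-2+o_P(1)$. So, up to an event of vanishing probability, $\hat T\ge\sqrt k$ requires both
\[
(\vartheta_jf_{i_j})_{j\le k}\in A\qquad\text{and}\qquad f'Hf^*\le Ch .
\]
The first event has probability $a+o(1)$ and is determined by $f^*$.

Given $f^*$, the vector $w=Hf^*$ satisfies $\|w\|_\infty\le kh$, $\|w\|^2=kh(1+o(1))$ and $\mathbf 1'w=O(1)$. The $k$ fixed coordinates contribute $O(h)$ to $f'w$. The other coordinates of $f$ are either independent signs, or a uniform permutation of a sign vector whose sum is $O(1)$. Since $1/n=o(h)$, their contribution has mean $O(1/n)$ and variance $kh(1+o(1))$. Apply Lemma~\ref{lem:tools}(iii) to these coordinates, after centering in the permutation case. It shows that $f'w/\sqrt{kh}$ is asymptotically standard normal, so the second event has conditional probability $1/2+o(1)$.

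This proves \eqref{eq:half}, and hence $\liminf_n\FWER\ge a$. Letting $a\uparrow2\alpha$ completes the proof.\qed

\end{document}
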